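# A SHORT PROOF OF ZHAO'S INEQUALITY FOR THE DEVIATION BETWEEN THEORETICAL AND EMPIRICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, under the original hypotheses, of Zhao's bound on the uniform deviation of the empirical distribution over a V-C class of sets of small probability. It rests on the fact that $\prod_i(1+\sigma_i a_i)$ has mean 1 over the signs $\sigma_i=\pm1$. For countable classes, the argument lowers Zhao's constant 91 to 2 and removes two of his three terms.

## 1. INTRODUCTION

**The result.** Let $\mathcal A$ be a nonempty class of Borel sets in $R^d$, and let $m(r)$ be the largest number of different subsets that $\mathcal A$ cuts out of $r$ points. As in Zhao (1985), $\mathcal A$ is a V-C class with index $s$ if $s$ is the least integer with $m(s)\ne2^s$ and $m(r)\le r^s+1$ for all $r$.

Take independent observations $X_1,X_2,\ldots$ from a probability measure $\mu$ on $R^d$. Write $\mu_n$ for the empirical distribution of the first $n$, and put

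$$D_n=\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|.$$

Our standing assumption is that $D_n$ and $\sup_{\mathcal A}|\mu_n(A)-\mu_{2n}(A)|$ are random variables, that is, measurable functions of the sample for the completed product measure. Zhao assumes this also of $\sup_{\mathcal A}\mu_n(A)$, which we shall not need.

**Theorem 1** (Zhao). *Let $\mathcal A$ be a V-C class with index $s$, let $\sup_{\mathcal A}\mu(A)\le\delta\le1/8$, and let $\varepsilon>0$. If $n\ge\max(12\delta/\varepsilon^2,\ 68(1+s)(\log2)/\delta)$, then*

$$P\{D_n>\varepsilon\}\le5(2n)^se^{-n\varepsilon^2/(91\delta+4\varepsilon)}+7(2n)^se^{-\delta n/68}+2^{2+s}n^{1+2s}e^{-\delta n/8}.\tag{1}$$

We obtain this from the following bounds, which need no restriction on $n$ or on the size of $\delta$.

**Theorem 2.** *Let $\sup_{\mathcal A}\mu(A)\le\delta$, $n\ge1$ and $\varepsilon>0$, and put $v=\sup_{\mathcal A}\mu(A)(1-\mu(A))\le\delta$.*

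*(a) If $\mathcal A$ is countable, or more generally if the maximum $M$ in (6) below is a random variable for each $t$, then*

$$P\{D_n>\varepsilon\}\le2m(2n)\exp\big(-n\varepsilon^2/(2v+4\varepsilon)\big).\tag{2}$$

*(b) Under the standing assumption alone,*

$$P\{D_n>\varepsilon\}\le2m(2n)\exp\big(-n\varepsilon^2/(8\delta+12\varepsilon)\big).\tag{3}$$

Either bound implies (1), and each is proved in one paragraph from a common lemma. Part (a) suffices under the usual convention that all suprema are measurable. Part (b) gives Theorem 1 exactly as stated. The only probabilistic tools are Fubini's theorem, Markov's inequality and, in (b), Jensen's inequality.

## 2. HISTORICAL NOTES

The use of a second sample, rearranged with the first, goes back to Vapnik and Chervonenkis (1971). Their bound

$$P\{D_n>\varepsilon\}\le4m(2n)\exp(-n\varepsilon^2/8)\tag{4}$$

does not improve when the sets are small. Devroye and Wagner (1980) obtained the exponent $n\varepsilon^2/(64\delta+4\varepsilon)$, at the cost of a remainder $2P\{\sup_{\mathcal A}\mu_{2n}(A)>2\delta\}$. Zhao bounded this remainder by applying their inequality repeatedly, doubling the sample size until it reaches order $n^2$, and finishing with (4).

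A shorter route passes through the relative deviation inequalities of Vapnik and Chervonenkis (1974) and Anthony and Shawe-Taylor (1993). Cortes, Greenberg and Mohri (2019) give full proofs for both tails, assuming all suprema measurable. Each tail has its own symmetrization lemma, which uses a lower bound for binomial probabilities, and Hoeffding's inequality is then applied.

Portier (2026) avoids the binomial bound. He uses a convexity lemma for $x\mapsto\exp(\pm t(a-x)/\sqrt{a+x})$, Jensen's inequality, a sub-Gaussian estimate, and a separate argument for sets that miss the sample. For countable $\mathcal A$, his two inequalities give

$$P\{D_n>\varepsilon\}\le\tfrac52\,m(2n)\exp\big(-n\varepsilon^2/(4\delta+4\varepsilon)\big),\tag{5}$$

which already implies (1) for such classes. Relative deviation inequalities normalize each set separately, and in that respect they say more than Theorem 2.

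The closest argument in plan is that of Catoni (2004, Sections 2 and 4). He exponentiates the difference between the two samples, subtracts a variance term to compensate for the Laplace transform over rearrangements, and removes the second sample by Jensen's inequality.

We replace the exponential by a product of linear factors. The average over rearrangements is then exactly 1, so no Laplace transform has to be estimated. In (a), the second sample also integrates out exactly, so no convexity argument is needed either. This exactness is why $4\delta$ in (5) becomes $2v$ in (2). Both tails are treated together.

Such products, and lower bounds for their logarithms, are familiar from betting proofs of concentration; see Jang et al. (2023) and Waudby-Smith and Ramdas (2024). A related exact average occurs in Portier's treatment of sets that miss the sample. I have not found the products used to remove the second sample as in (a). Part (b) borrows Catoni's use of Jensen's inequality, and also the estimate $\mu_n(A)\le\delta+D_n$ that drives Zhao's iteration, which is needed here only once.

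## 3. PROOF OF THEOREM 1

Fix $0<t<1$ and set

$$\xi_i(A)=1_A(X_i)-1_A(X_{n+i}),\qquad M=\max_{A\in\mathcal A,\ \pm}\ \prod_{i=1}^n\big(1\pm t\,\xi_i(A)\big),\tag{6}$$

with the same sign in all factors.

**Lemma 3.** *If $G=G(X_1,\ldots,X_{2n})$ is a random variable with $0\le G\le M$, then $EG\le2m(2n)$.*

*Proof.* Fix the $2n$ points. The set $V$ of vectors $\pm(\xi_1(A),\ldots,\xi_n(A))$, $A\in\mathcal A$, has at most $2m(2n)$ elements. For $\sigma\in\{-1,1\}^n$, let $G_\sigma$ be the value of $G$ after $X_i$ and $X_{n+i}$ are exchanged for every $i$ with $\sigma_i=-1$. The exchange turns $\xi_i$ into $\sigma_i\xi_i$. All factors in (6) are positive, so the maximum is at most the sum, and

$$2^{-n}\sum_\sigma G_\sigma\le\sum_{w\in V}2^{-n}\sum_\sigma\prod_{i=1}^n(1+t\sigma_iw_i)=|V|\le2m(2n).$$

Each $G_\sigma$ has the same distribution as $G$. Take expectations. ∎

The series for the logarithm gives $\log(1+tu)\ge tu-t^2u^2/(2(1-t))$ for $|u|\le1$. Hence, for $u_1,\ldots,u_n\in[-1,1]$,

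$$\max_\pm\ \log\prod_i(1\pm tu_i)\ \ge\ t\Big|\sum_iu_i\Big|-\frac{t^2}{2(1-t)}\sum_iu_i^2.\tag{7}$$

Below, $E'$ denotes integration over $X_{n+1},\ldots,X_{2n}$ with $X_1,\ldots,X_n$ fixed.

**Proof of Theorem 2(a).** Take $t=\varepsilon/(v+2\varepsilon)$, so that $t/(1-t)=\varepsilon/(v+\varepsilon)$. Suppose $D_n>\varepsilon$, and choose $A$ for which $\eta=\mu_n(A)-\mu(A)$ satisfies $|\eta|>\varepsilon$. Put $p=\mu(A)$ and $u_i=1_A(X_i)-p$. By independence,

$$E'M\ge\max_\pm E'\prod_i\big(1\pm t\,\xi_i(A)\big)=\max_\pm\prod_i(1\pm tu_i).$$

Now $\sum u_i=n\eta$ and $\sum u_i^2=n[p(1-p)+(1-2p)\eta]\le n(v+|\eta|)$. So (7) gives

$$\log E'M\ge nt\Big(|\eta|-\frac\varepsilon2\cdot\frac{v+|\eta|}{v+\varepsilon}\Big)\ge\frac{nt|\eta|}2\ge\frac{n\varepsilon^2}{2v+4\varepsilon}.$$

Since $E(E'M)\le2m(2n)$ by Lemma 3, Markov's inequality yields (2). ∎

**Proof of Theorem 2(b).** Here $M$ need not be measurable, so we use a minorant. Take $t=\varepsilon/(4\delta+6\varepsilon)\le1/6$ and put

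$$U=\max_{\mathcal A}\Big|\frac1n\sum_i\xi_i(A)\Big|=2\sup_{\mathcal A}|\mu_n(A)-\mu_{2n}(A)|.$$

For a set $A$ attaining this maximum,

$$\frac1n\sum_i\xi_i(A)^2\le\frac1n\sum_i\big(1_A(X_i)+1_A(X_{n+i})\big)\le2\mu_n(A)+U\le2(\delta+D_n)+U.$$

By (7) with $u_i=\xi_i(A)$, the random variable $G=\exp\{n[(t-t^2)U-2t^2(\delta+D_n)]\}$ is therefore at most $M$. Also $E'U\ge D_n$, because $E'\sum_i\xi_i(A)=n(\mu_n(A)-\mu(A))$ for every fixed $A$. When $D_n>\varepsilon$, Jensen's inequality thus gives

$$\log E'G\ge n\big[(t-3t^2)\varepsilon-2t^2\delta\big]=\frac{n\varepsilon^2}{8\delta+12\varepsilon}.$$

Lemma 3 and Markov's inequality yield (3). ∎

**Proof of Theorem 1.** We have $2m(2n)\le4(2n)^s$. If $\varepsilon\le\delta$, then $8\delta+12\varepsilon\le20\delta$, and the bound (3) is below the first term of (1). If $\varepsilon>\delta$, then $\varepsilon^2/(8\delta+12\varepsilon)>\delta/20$, and it is below the second term. ∎

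When (2) applies, it is below the first term of (1) for every $\varepsilon$.

## 4. APPLICATIONS

Zhao's analysis of nearest neighbor density estimates uses an almost sure rate for small cubes (his Lemma 3), whose proof he leaves to the reader. It is the case $\delta_n=k/n$ of the following.

**Corollary 4.** *Let $\mathcal A_n$ be V-C classes of index at most $s$, each satisfying the standing assumption, with $\sup_{\mathcal A_n}\mu(A)\le\delta_n\le1$. Suppose $n\delta_n^{1+2r}\ge b\log n$ for some $r,b>0$ and all large $n$. Then, with $C=\max(1,20(s+2)/b)$,*

$$\limsup_{n\to\infty}\ \delta_n^{-1-r}\sup_{A\in\mathcal A_n}|\mu_n(A)-\mu(A)|\le C\quad\text{a.s.}$$

*Proof.* Take $\varepsilon=C\delta_n^{1+r}$ in (3). Then $8\delta_n+12\varepsilon\le20C\delta_n$, so for large $n$ the bound is at most

$$4(2n)^s\exp(-Cn\delta_n^{1+2r}/20)\le2^{s+2}n^{-2}.$$

Apply the Borel–Cantelli lemma. ∎

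Part (a) is also useful when the sets are not small. Since $v\le1/4$, every countable class satisfies

$$P\{D_n>\varepsilon\}\le2m(2n)\exp\big(-2n\varepsilon^2/(1+8\varepsilon)\big).$$

As $\varepsilon\to0$, this exponent is asymptotic to the $2n\varepsilon^2$ of Devroye (1982), whose bound involves $m(n^2)$ in place of $m(2n)$.

Finally, the coefficient of $v$ in (2) cannot be lowered. Take a single set with $0<\mu(A)<1$ and $\varepsilon=z\sqrt{v/n}$. As $n\to\infty$, the left side of (2) tends to the two-sided normal tail at $z$, whose logarithm is asymptotic to $-z^2/2$ as $z\to\infty$.

## REFERENCES

[1] Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Appl. Math.* 47, 207–217.

[2] Catoni, O. (2004). Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.

[3] Cortes, C., Greenberg, S. and Mohri, M. (2019). Relative deviation learning bounds and generalization with unbounded loss functions. *Ann. Math. Artif. Intell.* 85, 45–70. arXiv:1310.5796.

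[4] Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* 12, 72–79.

[5] Devroye, L. and Wagner, T. J. (1980). The strong uniform consistency of kernel density estimates. *Multivariate Analysis V*, North-Holland, 59–77.

[6] Jang, K., Jun, K.-S., Kuzborskij, I. and Orabona, F. (2023). Tighter PAC-Bayes bounds through coin-betting. arXiv:2302.05829.

[7] Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

[8] Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.

[9] Vapnik, V. N. and Chervonenkis, A. Ya. (1974). *Theory of Pattern Recognition* (in Russian). Nauka, Moscow.

[10] Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. Roy. Statist. Soc. Ser. B* 86, 1–27.

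[11] Zhao, L.-C. (1985). An inequality concerning the deviation between theoretical and empirical distributions. Technical Report 85-30, Center for Multivariate Analysis, University of Pittsburgh.
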